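\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\X}{\mathbf X}
\newcommand{\bC}{\mathbf C}
\newcommand{\be}{\mathbf e}
\newcommand{\fe}{\mathfrak e}
\newcommand{\Tp}{\mathsf T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\av}[1]{\langle #1\rangle}
\allowdisplaybreaks

\begin{document}

\title[Eigenvalue processes of serially dependent panels]{The largest eigenvalue process of a serially dependent panel in high dimensions}
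\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{panel data, change point detection, time series, empirical eigenvalues, weak factors, weak convergence}

\begin{abstract}
Breaks in a panel with $N$ cross sections and $T$ observations can be detected by following the largest eigenvalue of the partial sample covariance matrix. Horv\'ath and Rice obtained a Wiener limit for this process assuming twelve moments and $N(\log T)^{1/3}=o(T^{1/2})$. We show, assuming any number of moments above four, that their conclusion holds if and only if $N=o(\lambda_1T^{1/2})$, where $\lambda_1$ is the largest population eigenvalue. We then prove a functional central limit theorem, with explicit centering and covariance, whenever the factor separates from the noise spectrum by a fixed relative gap. Here $N$ may be proportional to $T$ or larger, and the idiosyncratic errors are nonlinear time series with different spectral densities. After recentering, the Wiener limit persists away from the origin when $N=o(\lambda_1T)$, and this rate cannot be improved.
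\end{abstract}

\maketitle

\section{Introduction}

We study the largest eigenvalue of the covariance matrix estimated from the first $\lfloor Tu\rfloor$ of $T$ observations of a panel with $N$ cross sections, as a process in $u$. Horv\'ath and Rice (2015) proposed this process for testing the stability of a linear factor model. Their main result, Theorem 2.1 of that paper, gives a Wiener limit on $[0,1]$. It allows the factor and the errors to be nonlinear time series, but requires twelve moments and $N(\log T)^{1/3}/T^{1/2}\to0$. Horv\'ath and Rice (2019) relax the restriction on $N$ for sufficiently strong factors. For weak factors they still need $N$ to grow much more slowly than $T$.

When $N$ is comparable with $T$, the sample eigenvalue is biased. For its limit law at the single point $u=1$ we refer to Paul (2007), Bai and Yao (2008), Onatski (2012) and Cai et al.\ (2020), and to Wang and Qin (2026) for separable covariances. The closest result for the whole process is due to D\"ornemann and Paul (2024). They prove weak convergence on $[c,1]$ for several spiked eigenvalues, under four moments, when $N/T\to y\in(0,1)$. Their observations are independent and identically distributed, the spikes are fixed, and the noise coordinates are independent and identically distributed. Serial dependence and heterogeneous cross sections are thus excluded.

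In this paper we treat high dimension, nonlinear serial dependence and heterogeneity together. We first find the exact range in which the conclusion of Horv\'ath and Rice (2015) holds. The sufficiency part overlaps with their 2019 results when the factor is strong. Our main theorem goes beyond that range. It gives the Gaussian limit of the process whenever the factor is supercritical, with no separate condition on $N/T$. Each cross section may have its own law and spectral density, so the errors need be neither linear nor separable. We know of no earlier result in this generality, even for $u=1$. We consider one factor and the largest eigenvalue only.

The proofs insert the cross sections one at a time, while each missing one is replaced by a multiple of its covariance matrix. The resolvent is then nearly a martingale. This combines the barrier method of Batson et al.\ (2012), Srivastava and Vershynin (2013) and Chafa\"{\i} and Tikhomirov (2018) with the idea of following a resolvent along characteristics (cf.\ von Soosten and Warzel (2019); a related resampling martingale appears in arXiv:2612.24223). Our fixed point equations are a frequency domain form of known deterministic equivalents (cf.\ Hachem et al.\ (2007), Wagner et al.\ (2012), Louart (2021)). For linear models, the absence of noise outliers is studied in Bai and Silverstein (1998) and Zhuang et al.\ (2025). The reduction to a $2\times2$ determinant is as in Benaych-Georges and Nadakuditi (2012).

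Section \ref{s2} gives the model and the limit theorems. Section \ref{s3} draws a consequence for change point statistics, and Section \ref{s4} contains the proofs.

\section{Model, assumptions, and limit theorems under $H_0$}\label{s2}

Under the hypothesis $H_0$ of no break, the observations are
\begin{equation}\label{model}
X_{i,t}=\mu_i+\gamma_i\eta_t+e_{i,t},\qquad 1\le i\le N,\quad 1\le t\le T.
\end{equation}
The number $N\ge2$, the parameters and all distributions may depend on $T$. The constants in the assumptions may not. Let $\X_t=(X_{1,t},\dots,X_{N,t})^\top$, let $\bar\X_T$ be the sample mean, and let $\tilde\lambda_1(u)$ be the largest eigenvalue of
$$
\frac1T\sum_{t=1}^{\lfloor Tu\rfloor}(\X_t-\bar\X_T)(\X_t-\bar\X_T)^\top .
$$
We write $\sigma_i^2=Ee_{i,t}^2$, $\Lambda=\operatorname{diag}(\sigma_i^2)$ and $\gamma=(\gamma_1,\dots,\gamma_N)^\top$. The two largest eigenvalues of $\bC=\cov(\X_t)$ are $\lambda_1\ge\lambda_2$, and $\fe$ is a unit eigenvector for $\lambda_1$. We put $\hat\lambda_1(u)=T\tilde\lambda_1(u)/\lfloor Tu\rfloor$ for $u\ge1/T$, $\hat\lambda_1(u)=\lambda_1$ for $u<1/T$, and
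$$
f_t=\fe^\top(\X_t-E\X_t),\qquad \varsigma_T^2=\sum_{t=-\infty}^\infty\cov(f_0^2,f_t^2).
$$
Dependence is measured as in Wu (2005). We fix $p>4$ and $\iota>0$.

\begin{definition}
Let $\varepsilon_t=G(\nu_t,\nu_{t-1},\dots)$ with independent and identically distributed $\nu_s$. Let $\varepsilon_t^*$ be obtained by replacing $\nu_0$ with an independent copy. The sequence is \emph{regular} with constant $c_1$ if $E\varepsilon_t=0$, $\|\varepsilon_t\|_p\le c_1$ and $\|\varepsilon_t-\varepsilon_t^*\|_p\le c_1(1+t)^{-1-\iota}$ for all $t\ge0$.
\end{definition}

\begin{assumption}\label{A1}
The sequences $\{\eta_t\}$ and $\{e_{i,t}\}$, $1\le i\le N$, are independent and regular with a common constant. Also $E\eta_t^2=1$ and $N^{-1}\sum_i\sigma_i^2\ge c_2>0$.
\end{assumption}

\begin{assumption}\label{A2}
For some $c_0>0$ we have $\lambda_1-\lambda_2\ge c_0$ and $\varsigma_T\ge c_0\lambda_1$.
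\end{assumption}

Thus $\bC=\gamma\gamma^\top+\Lambda$. Assumption 2.3 of Horv\'ath and Rice (2015) implies Assumption \ref{A1} with $p=12$. The bound on $\varsigma_T$ says that the limit variance is not degenerate, which is implicit in their normalization. We do not require bounded loadings. Below, $W$ is a Wiener process.

\begin{theorem}\label{T1}
Suppose that \eqref{model} and Assumptions \ref{A1} and \ref{A2} hold. Then
$$
\frac{T^{1/2}}{\varsigma_T}u(\hat\lambda_1(u)-\lambda_1)\stackrel{\mathcal D[0,1]}{\longrightarrow}W(u)
\qquad\text{if and only if}\qquad \frac{N}{\lambda_1T^{1/2}}\to0 .
$$
\end{theorem}

For larger $N$ we need another centering. Put $e_{0,t}=\eta_t$ and
$$
\phi_i(\omega)=\sum_{h=-\infty}^\infty\cov(e_{i,0},e_{i,h})\cos(h\omega),\quad 0\le i\le N,\qquad \av f=\frac1{2\pi}\int_{-\pi}^{\pi}f(\omega)\,d\omega .
$$
For $u,z>0$ consider the equations
\begin{equation}\label{fix}
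g(\omega)=\Big(z-\frac1T\sum_{i=1}^Nw_i\phi_i(\omega)\Big)^{-1},\qquad w_i=\big(1-u\av{\phi_ig}\big)^{-1},\quad1\le i\le N.
\end{equation}
Let $\rho(u)$ be the infimum of those $z$ for which there is a positive bounded solution. It plays the role of the upper edge of the noise spectrum. For $z>\rho(u)$ there is a smallest positive solution (Lemma \ref{det}), and we always use that one. The function
$$
\Phi(u,z)=u\av{\phi_0g}\sum_{i=1}^Nw_i\gamma_i^2
$$
decreases to zero as $z\to\infty$. We fix $c\in(0,1)$ and call the factor supercritical if the following holds.

\begin{assumption}\label{A3}
There is $\epsilon>0$ such that $\Phi(u,(1+\epsilon)\rho(u))\ge1$ for all $u\in[c,1]$ and all large $T$.
\end{assumption}

The centering $\ell(u)$ is then the unique root of $\Phi(u,z)=1$ with $z>\rho(u)$.

To describe the covariance, evaluate $g$ and $w_i$ at $(u,\ell(u))$. A prime denotes the same quantity at $(u',\ell(u'))$. Let
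$$
a_0=\Big(\sum_{i=1}^Nw_i\gamma_i^2\Big)^{1/2},\qquad a_i=\frac{w_i\gamma_i}{a_0}\quad(i\ge1),\qquad \psi=\sum_{i=0}^Na_ia_i'\phi_i .
$$
On $L^2[-\pi,\pi]$, with inner product $\av{f,h}=\av{fh}$, define
\begin{equation}\label{ops}
\cU f=(u\wedge u')gg'f,\qquad \cS f=\frac1T\sum_{i=1}^Nw_iw_i'\av{\phi_if}\phi_i .
\end{equation}
Let $\Tp_k(f)$ be the $k\times k$ Toeplitz matrix with symbol $f$, padded with zeros when necessary, and let $e_i=(e_{i,1},e_{i,2},\dots)^\top$. The fourth cumulants enter through
$$
\kappa_i(g,g')=\lim_{k\to\infty}k^{-1}\cov\big(e_i^\top\Tp_k(g)e_i,\;e_i^\top\Tp_k(g')e_i\big)-2\av{gg'\phi_i^2},
$$
which is zero for a Gaussian sequence. Finally, let
\begin{equation}\label{Gam}
\Gamma_T(u,u')=2\av{\psi,(\cU^{-1}-\cS)^{-1}\psi}+(u\wedge u')\sum_{i=0}^N(a_ia_i')^2\kappa_i(g,g').
\end{equation}

\begin{theorem}\label{T2}
Suppose that \eqref{model} and Assumptions \ref{A1} and \ref{A3} hold. Then the functions $\Gamma_T$ are uniformly bounded and uniformly Lipschitz on $[c,1]^2$. Along any subsequence on which $\Gamma_T\to\Gamma$,
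$$
T^{1/2}\,|\partial_z\Phi(u,\ell(u))|\,\big(\tilde\lambda_1(u)-\ell(u)\big)\stackrel{\mathcal D[c,1]}{\longrightarrow}Z(u),
$$
where $Z$ is a continuous centered Gaussian process with covariance $\Gamma$.
\end{theorem}

By the Arzel\`a--Ascoli theorem, every subsequence contains one on which $\Gamma_T$ converges. The next result gives a range in which the limit is that of Theorem \ref{T1}. We write $\phi_*$ for the analogue of $\phi_i$ for the sequence $f_t$.

\begin{theorem}\label{T3}
Suppose that \eqref{model} and Assumptions \ref{A1} and \ref{A2} hold, that $\lambda_1-\max_i\sigma_i^2\ge c_0$, and that
\begin{equation}\label{rate}
N/(\lambda_1T)\to0 .
\end{equation}
Then for every $c\in(0,1)$ Assumption \ref{A3} holds, and
$$
\frac{T^{1/2}}{\varsigma_T}\big(\tilde\lambda_1(u)-\ell(u)\big)\stackrel{\mathcal D[c,1]}{\longrightarrow}W(u).
$$
Moreover, uniformly on $[c,1]$,
\begin{equation}\label{bias}
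\ell(u)=u\lambda_1+\frac1T\sum_{i=1}^N\frac{\av{\phi_*\phi_i}}{\lambda_1-\sigma_i^2}+O\Big(\frac{N^2}{\lambda_1T^2}\Big).
\end{equation}
\end{theorem}

\begin{rem}
Condition \eqref{rate} cannot be weakened to $N=O(\lambda_1T)$. Let all $\eta_t$ and $e_{i,t}$ be independent standard normal, let $\sum\gamma_i^2=s$ be fixed, and let $N/T\to y\in(0,\infty)$. Then \eqref{fix} is a quadratic equation and $\rho(u)=(u^{1/2}+(N/T)^{1/2})^2$. Assumption \ref{A3} says that $c>y/s^2$, which is exactly the threshold of Baik et al.\ (2005). At the root we have $ug=1/(1+s)$, $w_i=(1+s)/s$ and $\ell(u)=(1+s)(u+N/(Ts))$. Furthermore,
$$
|\partial_z\Phi|^{-1}\to s(u-y/s^2),\qquad \Gamma(u,u')=\frac{2(1+s)^2}{s^2(u\vee u'-y/s^2)} .
$$
Since $\varsigma_T^2=2(1+s)^2$, the process in Theorem \ref{T3} converges to $W(u-y/s^2)$. No deterministic centering turns this into $W(u)$.
\end{rem}

\begin{rem}
Assumption \ref{A3} asks for a relative gap, and it implies $N=O(\lambda_1T)$. We make no claim about factors with $\lambda_1=o(N/T)$.
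\end{rem}

\section{Changepoint detection}\label{s3}

The second term in \eqref{bias} depends on all the spectral densities, but not on $u$. It can therefore be removed without being estimated. For $c\le u\le1$ let
$$
B_T(u)=\frac{T^{1/2}}{\varsigma_T(1-c)^{1/2}}\Big\{\tilde\lambda_1(u)-\frac{1-u}{1-c}\tilde\lambda_1(c)-\frac{u-c}{1-c}\tilde\lambda_1(1)\Big\}.
$$
Apart from the norming, this is the trimmed process that Horv\'ath and Rice (2015) use in their simulations.

\begin{cor}\label{C1}
If the conditions of Theorem \ref{T3} hold and $N/(\lambda_1T^{3/4})\to0$, then $B_T(u)$ converges in $\mathcal D[c,1]$ to $W^0((u-c)/(1-c))$, where $W^0$ is a Brownian bridge.
\end{cor}

Trimming thus extends the admissible range from $N=o(\lambda_1T^{1/2})$ to $N=o(\lambda_1T^{3/4})$. We do not study the estimation of $\varsigma_T$. It cancels from scale invariant functionals of $B_T$.

\section{Technical results}\label{s4}

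We may assume that $\mu_i=0$. Put $r=p/2>2$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The positive constants $C$ and $c_*$ do not depend on $T$. By Burkholder's inequality we mean the bound
$$
\Big\|\max_j\Big|\sum_{i\le j}D_i\Big|\Big\|_q^2\le C_q\sum_i\|D_i\|_q^2,\qquad q\ge2,
$$
for martingale differences $D_i$. It shows in particular that $\sum_{i=0}^Nb_ie_{i,t}$ is regular with constant $C|b|$ with respect to the vector of all innovations.

\subsection{Preliminary lemmas}
The first lemma uses the martingale and $m$-dependence methods of Wu (2005) and Liu and Wu (2010). We identify a sequence with the vector of its first $T$ terms.

\begin{lemma}\label{mom}
Let $\varepsilon,\varepsilon'$ be regular, with the same innovations and bounded constants. Let $b,b',A$ be deterministic.

(a) $\|\max_k|\sum_{t\le k}b_t\varepsilon_t|\|_p+\|\max_k|\sum_{t\le k}b_t(\varepsilon_t\varepsilon_t'-E\varepsilon_t\varepsilon_t')|\|_r\le C|b|$.

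(b) $\|\varepsilon^\top A\varepsilon'-E\varepsilon^\top A\varepsilon'\|_r\le C\|A\|_F$.

(c) Uniformly over $|b|,|b'|,\|A\|\le1$, we have $\cov((b^\top\varepsilon)^2,\varepsilon^\top A\varepsilon)=o(T^{1/2})$, and the joint cumulants of orders three and four of $b^\top\varepsilon$ and $b'^\top\varepsilon$ tend to zero with $\max_t(|b_t|+|b_t'|)$.

(d) Take finitely many centered forms $T^{-1/2}(\varepsilon^\top\Tp_k(g)\varepsilon-E\varepsilon^\top\Tp_k(g)\varepsilon)$, with sequences as above, $k\le T$, and even symbols from a bounded equicontinuous family. The covariance of two of them is
$$
\frac{k\wedge k'}{T}\lim_{l\to\infty}l^{-1}\cov\big(\varepsilon^\top\Tp_l(g)\varepsilon,\varepsilon'^\top\Tp_l(g')\varepsilon'\big)+o(1).
$$
They are jointly asymptotically normal whenever their covariances converge.
\end{lemma}

\begin{proof}
Let $\theta_j=\|\varepsilon_j-\varepsilon_j^*\|_p$ and $\Theta(\varepsilon)=\sum_j\theta_j$. Let $\mathcal P_j$ be the martingale difference projections of the innovation filtration. Then $\varepsilon_t=\sum_{j\ge0}\mathcal P_{t-j}\varepsilon_t$ and $\|\mathcal P_{t-j}\varepsilon_t\|_p\le\theta_j$. Burkholder's inequality for each $j$ bounds the first term in (a) by $C\Theta(\varepsilon)|b|$. The same argument in $L^r$ applies to the products.

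For (b), let the superscript $(j)$ indicate that $\nu_j$ is resampled. This changes the form by
$$
(\varepsilon-\varepsilon^{(j)})^\top A\varepsilon'+\varepsilon^{(j)\top}A(\varepsilon'-\varepsilon'^{(j)}).
$$
By (a), the first term has $L^r$ norm at most $C\Theta(\varepsilon')\sum_{s\ge j}\theta_{s-j}|A_s|$, where $A_s$ is row $s$ of $A$. The second term is bounded similarly, using columns. The sum of these bounds dominates $\|\mathcal P_j\varepsilon^\top A\varepsilon'\|_r$. Burkholder's and Young's inequalities now give (b) with the constant $C\Theta(\varepsilon)\Theta(\varepsilon')$.

Let $\varepsilon_t^{[m]}=E(\varepsilon_t\mid\nu_t,\dots,\nu_{t-m})$. Then
$$
\Theta(\varepsilon-\varepsilon^{[m]})\le2\sum_j\min\Big(\theta_j,\sum_{l>m}\theta_l\Big)\to0
$$
uniformly as $m\to\infty$. By the bounds just proved, it suffices to show (c) and (d) for $m$-dependent sequences. Their cumulants vanish unless all the indices lie within $3m$ of each other. Hence the covariance in (c) is at most $C_m$, and the cumulants are at most $C_m\max_t(|b_t|+|b'_t|)$.

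In (d) we may also replace the symbols by Fej\'er means of fixed order, since $\|\Tp_k(f)\|_F\le k^{1/2}\sup|f|$. Up to boundary terms, the forms are then partial sums of stationary, finitely dependent variables with bounded $r$th moments. For these the claim is classical.
\end{proof}

\begin{lemma}\label{det}
(a) If positive bounded $g,w_i$ satisfy \eqref{fix} with $\ge$ in place of $=$, and with positive denominators, then $\rho(u)\le z$ and they dominate the smallest solution. For $z>\rho(u)$ the smallest solution exists, and $zg$ and $w_i$ are power series in $(1/z,u/z)$ with nonnegative coefficients. In particular $-z\partial_z\Phi\ge\Phi$.

(b) If $z\ge(1+\epsilon)\rho(u)$, then $1\le zg,w_i\le1+1/\epsilon$. Their derivatives of each order in $(\log u,\log z)$ are bounded in terms of $\epsilon$.

(c) If also $z'\ge(1+\epsilon)\rho(u')$, then the operators \eqref{ops} formed at $(u,z)$ and $(u',z')$ satisfy $\|\cU^{1/2}\cS\,\cU^{1/2}\|\le1-c_*$.
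\end{lemma}

\begin{proof}
Write \eqref{fix} as
$$
zg=\sum_{l\ge0}\Big(\frac1{zT}\sum_iw_i\phi_i\Big)^l,\qquad w_i=\sum_{l\ge0}\Big(\frac uz\av{\phi_i\,zg}\Big)^l .
$$
Iteration from zero increases to the formal power series solution and stays below any supersolution. This gives (a).

Let $\rho(u)<z_0<z$. Since $w_i$ and $zg$ decrease in $z$, we have $1/g\ge z-z_0$ and $u\av{\phi_ig}\le z_0/z$. This gives the first claim of (b). Apply it at $z/(1+\epsilon)^{1/2}$ and differentiate the series term by term to get the second.

For (c), write $\mathcal K_{uu'}=\cU^{1/2}\cS\,\cU^{1/2}$. Differentiating \eqref{fix} shows that $f=-\partial_zg/g$ satisfies $f=g+\mathcal K_{uu}f$. By (b), $0<f\le Cg$, so $\mathcal K_{uu}f\le(1-1/C)f$. The kernel of $\mathcal K_{uu}$ is symmetric and nonnegative, and Schur's test gives $\|\mathcal K_{uu}\|\le1-1/C$. Two applications of the Cauchy--Schwarz inequality give
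$$
0\le\av{h,\mathcal K_{uu'}h}\le\av{|h|,\mathcal K_{uu}|h|}^{1/2}\av{|h|,\mathcal K_{u'u'}|h|}^{1/2},
$$
which proves (c).
\end{proof}

\subsection{Inserting the cross sections one at a time}\label{flow}
In this subsection we use only that the error sequences are independent and regular. Let $n$ be a number with $N+T\le Cn$, and put $\vartheta=T/n$. Let $g,w_i,\rho$ be defined with $\vartheta\phi_i$ in place of $\phi_i$, $i\ge1$. Fix $u=k/T\le1$ and $z\asymp1$ with $z\ge(1+\epsilon)\rho(u)$.

Let $H$ be either $I$ or $I-\mathbf1\mathbf1^\top/T$, and let $P_k$ be the projection on the first $k$ coordinates. Define
$$
A_f=H\Tp_T(f)H,\qquad y_i=n^{-1/2}He_i,\qquad S_i=Ey_iy_i^\top=A_{\phi_i}/n,\qquad\delta_i=1-1/w_i,
$$
$$
M_j=P_k\Big(z-\sum_{i=1}^jy_iy_i^\top-\sum_{i=j+1}^Nw_iS_i\Big)P_k,\qquad M_j^\circ=M_{j-1}+w_jP_kS_jP_k .
$$
Note that $\|S_i\|\le C/n$. We regard $M_j$ and $M_j^\circ$ as operators on $\mathbb R^k$. Their inverses, padded with zeros, are $Q_j$ and $Q_j^\circ$. Let $\cF_j$ be generated by $\eta,e_1,\dots,e_j$, and let $E_j$ be the conditional expectation given $\cF_j$. Then $Q_j^\circ$ is $\cF_{j-1}$-measurable.

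\begin{lemma}\label{toe}
We have $M_0\succeq c_*$, the trace norm of $Q_0-\Tp_k(g)$ is $O(1)$, and $\tr S_iQ_0=\delta_i+O(1/n)$. For two choices of $(k,z)$ and $f,h\in\{\phi_0,\dots,\phi_N\}$,
$$
T^{-1}\tr A_fQ_0A_hQ_0'=(u\wedge u')\av{fhgg'}+O(T^{-1/2}),\qquad \tr A_fQ_0=k\av{fg}+O(1).
$$
\end{lemma}

\begin{proof}
We have $\sum w_iS_i=A_{z-1/g}$, so $M_0\succeq1/\sup g$. Dropping $H$ changes each $A_f$ by a matrix of bounded trace norm.

Let $\mathsf L(f)$ be the convolution operator on $\ell^2(\mathbb Z)$ with symbol $f$. Regularity gives $|\cov(e_{i,0},e_{i,t})|\le C(1+|t|)^{-1-\iota}$, so that
$$
\|[P_k,\mathsf L(\phi_i)]\|_F^2\le2\sum_t|t|\cov(e_{i,0},e_{i,t})^2\le C.
$$
The same bound follows for $1/g$ by linearity. It follows for $g$ from $[P_k,\mathsf L(g)]=-\mathsf L(g)[P_k,\mathsf L(1/g)]\mathsf L(g)$. For any two of these symbols,
$$
\Tp_k(fh)-\Tp_k(f)\Tp_k(h)=P_k\mathsf L(f)(I-P_k)\mathsf L(h)P_k
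$$
therefore has bounded trace norm (cf.\ Widom (1976)). The pairs $(1/g,g)$ and $(\phi_i,g)$ give the claims about a single $Q_0$. For the product of four matrices, commute the projections to the left. Each commutation changes the trace by $O(T^{1/2})$.
\end{proof}

Put
$$
q_j=y_j^\top Q_j^\circ y_j,\qquad d_j=q_j-\tr S_jQ_j^\circ,\qquad b_j=\tr S_jQ_j^\circ-\delta_j .
$$
Choose a constant $\epsilon_0>0$ with $\delta_i\le1-2\epsilon_0$ for all $i$. Let $\chi$ be a bounded function with two bounded derivatives that equals $1/(1-q)$ on $[0,1-\epsilon_0]$. Suppose that $M_{j-1}\succ0$ and $q_j\le1-\epsilon_0$. Then $M_j\succ0$ and $Q_j^\circ\preceq Q_{j-1}$, and the Sherman--Morrison and resolvent identities give
\begin{equation}\label{dQ}
Q_j-Q_{j-1}=\chi(q_j)Q_j^\circ y_jy_j^\top Q_j^\circ-w_jQ_j^\circ S_jQ_j^\circ-w_j^2Q_j^\circ S_jQ_{j-1}S_jQ_j^\circ .
\end{equation}
Given a stopping time $\tau$, let $\hat Q_j$ be $Q_0$ plus the sum of the right sides of \eqref{dQ} up to $j\wedge\tau$. \emph{In moment bounds, every quantity belonging to step $j$ is multiplied by the $\cF_{j-1}$-measurable indicator of $\{j\le\tau\}$.}

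\begin{lemma}\label{trace}
Let $K\ge1$. Suppose that for $j<\tau$ we have $M_j\succ0$, $\|Q_j\|\le K$, $\tr Q_j^2\le Ln$ and, if $j\ge1$, $q_j\le1-\epsilon_0$. Then for deterministic $B$, with $C$ depending on $L$,
$$
\big\|\max_j|\tr B(\hat Q_j-Q_0)|\big\|_r\le CK\|B\|,\qquad\|b_j\|_r\le CK/n,\qquad\|d_j\|_r\le Cn^{-1/2}.
$$
If $K$ is bounded, the first bound can be replaced by $C\|B\|_Fn^{-1/2}$.
\end{lemma}

\begin{proof}
Condition on $\cF_{j-1}$. The bound on $d_j$ is Lemma \ref{mom}(b). Let $\|B\|\le1$, $t=y_j^\top Q_j^\circ BQ_j^\circ y_j$ and $\bar t=E_{j-1}t$. Then $|\bar t|\le C$, and $t-\bar t$ has conditional $L^r$ norm at most $CKn^{-1/2}$. So the centered part of $\chi(q_j)t$ has $L^r$ norm at most $CKn^{-1/2}$. Also
$$
E_{j-1}\chi(q_j)t-w_j\bar t=\cov_{j-1}(\chi(q_j),t)+\big(E_{j-1}\chi(q_j)-\chi(\delta_j)\big)\bar t=O(K/n+|b_j|).
$$
The last term of \eqref{dQ} contributes $O(K/n)$. Since $N\le Cn$, Burkholder's inequality gives
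$$
\big\|\max_{i\le j}|\tr B(\hat Q_i-Q_0)|\big\|_r\le CK+C\sum_{i\le j}\|b_i\|_r .
$$
On $\{j<\tau\}$ we have $|\tr S_{j+1}(Q_{j+1}^\circ-Q_j)|\le Cn^{-2}\tr Q_j^2$. Hence Lemma \ref{toe} gives $b_{j+1}=\tr S_{j+1}(\hat Q_j-Q_0)+O(1/n)$ there. It follows that $n\|b_{j+1}\|_r\le CK+C\sum_{i\le j}\|b_i\|_r$, and Gronwall's inequality proves the first two bounds.

For bounded $K$ and arbitrary $B$, repeat the calculation with $|\bar t|\le C\|B\|_Fn^{-1/2}$, $\|t-\bar t\|_r\le C\|B\|_F/n$ and $\|b_j\|_r\le C/n$. The centered increments are $O(\|B\|_F/n)$ in $L^r$, and the remaining terms are $O(\|B\|_Fn^{-3/2})$.
\end{proof}

\begin{lemma}\label{pos}
With probability at least $1-Cn^{-c_*}$, we have $M_j\succ0$ for all $j\le N$.
\end{lemma}

\begin{proof}
Let $\tau$ be the first $j$ at which $q_j>1-\epsilon_0$, or $\tr Q_j^2>Ln$, or $\tr Q_j^3>L'n$. The large constants $L$ and $L'$ are chosen below, and $C_0$ denotes constants that depend on neither. Lemma \ref{trace} applies with $K=(L'n)^{1/3}$. We exclude the three causes of stopping in turn.

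First, $P(j\le\tau,\ |d_j+b_j|>\epsilon_0)\le Cn^{-r/2}$. So outside an event of probability $O(n^{1-r/2})$, we have $q_j\le1-\epsilon_0$, $M_j\succ0$ and $\hat Q_j=Q_j$ for all $j\le\tau\wedge N$.

Second, let $t_l=y_j^\top(Q_j^\circ)^ly_j$ and $\bar t_l=E_{j-1}t_l$. Then
$$
\tr Q_j^3=\tr(Q_j^\circ)^3+3\chi(q_j)t_4+3\chi(q_j)^2t_2t_3+\chi(q_j)^3t_2^3,
$$
and $t_2^2\le t_1t_3\le t_3$. Convexity of $M\mapsto\tr M^{-3}$ gives $\tr Q_{j-1}^3\ge\tr(Q_j^\circ)^3+3w_j\bar t_4$. Hence
\begin{align*}
\tr Q_j^3-\tr Q_{j-1}^3\le C_0\bar t_2\bar t_3&+\big[3w_j(t_4-\bar t_4)+C_0\bar t_2(t_3-\bar t_3)\big]\\
&+\big[3(\chi(q_j)-w_j)t_4+C_0(t_2-\bar t_2)t_3\big].
\end{align*}
We have $\bar t_2\le C_0L$, $\bar t_3\le C_0\tr Q_{j-1}^3/n$ and $\bar t_4\le CK^4/n$. For $l\ge2$, the conditional standard deviation of $t_l$ is at most $CK^l/n$. The first bracket is therefore a martingale difference with $L^2$ norm $O(n^{1/3})$, and the second has $L^1$ norm $O(n^{-1/6})$. Their maximal partial sums are $O(n^{5/6})$ in $L^1$. Outside an event of probability $O(n^{-1/6})$ we thus have
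$$
\tr Q_j^3\le C_0n+\frac{C_0L}{n}\sum_{i<j}\tr Q_i^3,\qquad j\le\tau\wedge N .
$$
So $\tr Q_j^3\le L'n$ for these $j$ if we take $L'=C_0e^{C_0L}$.

Third, put $z'=z+1/K$. The $w_i$ decrease in $z$, so $M_j(z')\succeq M_j(z)+1/K$. Lemma \ref{trace} therefore applies at $z'$ with the same $\tau$. As $\|Q_j\|\le K$ for $j\le\tau\wedge N$,
$$
\frac{\tr Q_j^2}{2K}\le\tr Q_j(z)-\tr Q_j(z')\le\tr Q_0(z)-\tr Q_0(z')+R\le\frac{C_0n}K+R .
$$
Here $R$ does not depend on $j$, $\|R\|_r\le CK$, and the last step uses Lemma \ref{det}(b). Take $L\ge2C_0+1$. Then $\tr Q_j^2\le Ln$ for all $j\le\tau\wedge N$ outside an event of probability $O(K^2/n)$. Outside the three exceptional events, $\tau>N$.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}
By Lemma \ref{mom}(a), $\varsigma_T\le C\lambda_1$. Also $\lambda_1\ge c_2$ and $\tr\bC\asymp N+\lambda_1$. By interlacing, $\lambda_2\le\max_i\sigma_i^2\le C$, so $\lambda_1-\lambda_2\ge c_*\lambda_1$. Furthermore,
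\begin{equation}\label{mean}
E\max_{k\le T}\Big|\sum_{t\le k}\X_t\Big|^2\le CT(N+\lambda_1).
\end{equation}

\emph{Necessity.} The limit is continuous and vanishes at zero. Taking $u=1/T$ therefore gives $|\X_1-\bar\X_T|^2=o_P(\lambda_1T^{1/2})$. By \eqref{mean}, this variable has mean $(1+o(1))\tr\bC$, and its $L^2$ norm is $O(\tr\bC)$. The Paley--Zygmund inequality yields $\tr\bC=o(\lambda_1T^{1/2})$.

\emph{Sufficiency.} Choose integers $k_0\ge T^{1/4}$ with $k_0=o(T^{1/2})$ and $N=o(k_0\lambda_1)$. Let $\be_t=(e_{1,t},\dots,e_{N,t})^\top$. We first show that
\begin{equation}\label{noise}
\sum_{t\le k}\be_t\be_t^\top\preceq k\big(\Lambda+o_P(\lambda_1)I\big)\quad\text{uniformly in }k_0\le k\le T.
\end{equation}
Fix $\epsilon\in(0,1)$. Apply Subsection \ref{flow} with sample size $k$, $u=1$, $H=I$, $n=k\lambda_1$ and the errors $e_{i,t}(\epsilon+\sigma_i^2/\lambda_1)^{-1/2}$. Since $N/n\to0$, the constants $g=1/(1+\epsilon/2)$ and $w_i=1/(1-g)$ form a supersolution at $z=1+\epsilon$. Lemma \ref{pos} at $z=1+2\epsilon$ gives
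$$
\sum_{t\le k}\be_t\be_t^\top\preceq(1+2\epsilon)k(\Lambda+\epsilon\lambda_1I)
$$
with probability $1-O(k^{-c_*})$. The exceptional probabilities sum to $o(1)$ over a geometric sequence of values of $k$, starting at $k_0$, with ratio $1+\epsilon$. The left side increases with $k$ and $\epsilon$ is arbitrary, so \eqref{noise} follows.

Next, Lemma \ref{mom}(a) on dyadic blocks gives, for regular sequences,
\begin{equation}\label{log}
E\max_{k\le T}\frac1k\Big(\sum_{t\le k}(\varepsilon_t\varepsilon_t'-E\varepsilon_t\varepsilon_t')\Big)^2\le C\log T.
\end{equation}
If $\zeta$ is regular and independent of $e_i$, $i\in\mathcal I$, we claim that
\begin{equation}\label{nolog}
E\max_{k\le T}\frac1k\sum_{i\in\mathcal I}\Big(\sum_{t\le k}\zeta_te_{i,t}\Big)^2\le C(N+\log^2T).
\end{equation}
Given $\zeta$, the variables $2^{-l}\max_{k\le2^l}(\sum_{t\le k}\zeta_te_{i,t})^2$ are independent over $i$. Their conditional $L^2$ norms are at most $C\bar\zeta_l$, where $\bar\zeta_l=2^{-l}\sum_{t\le2^l}\zeta_t^2$. Separating their conditional means, we bound the left side of \eqref{nolog} by
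$$
CNE\max_l\bar\zeta_l+CN^{1/2}\sum_{2^l\le2T}E\bar\zeta_l .
$$
Since $\|\bar\zeta_l-E\bar\zeta_l\|_2\le C2^{-l/2}$, we have $E\max_l\bar\zeta_l\le C$. This proves \eqref{nolog}.

Now write
$$
\sum_{t\le k}(\be_tf_t-E\be_tf_t)=(\fe^\top\gamma)\sum_{t\le k}\be_t\eta_t+\sum_{t\le k}(\be_t\be_t^\top-\Lambda)\fe .
$$
We apply \eqref{nolog} to the first term and \eqref{log} to the diagonal part of the second. The off-diagonal part is four times the average, over all $\mathcal I\subset\{1,\dots,N\}$, of $\sum_{t\le k}(P_{\mathcal I}\be_t)(\fe^\top P_{\mathcal I^c}\be_t)$, where $P_{\mathcal I}$ is the coordinate projection. This is the usual decoupling identity, and \eqref{nolog} applies to each term of the average. By convexity,
\begin{equation}\label{cross}
\max_{k\le T}\frac1k\Big|\sum_{t\le k}(\be_tf_t-E\be_tf_t)\Big|^2=O_P\big(\lambda_1(N+\log^2T)\big).
\end{equation}

Let $G_k=\sum_{t\le k}\X_t\X_t^\top$ and $\Pi=I-\fe\fe^\top$. By \eqref{noise}--\eqref{nolog}, uniformly in $k\ge k_0$, we have $G_k\preceq k(\bC+o_P(\lambda_1)I)$ and $\fe^\top G_k\fe=k\lambda_1(1+o_P(1))$. Hence $\fe^\top G_k\fe-\|\Pi G_k\Pi\|\ge c_*k\lambda_1$ for all these $k$, with probability tending to one. Since $\Pi\bC\fe=0$ and $|\Pi\gamma|^2\le\lambda_2\le C$, the Schur complement formula, \eqref{log} and \eqref{cross} give
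$$
0\le\|G_k\|-\sum_{t\le k}f_t^2\le\frac{|\Pi G_k\fe|^2}{\fe^\top G_k\fe-\|\Pi G_k\Pi\|}=O_P(N+\log^2T)
$$
uniformly in $k\ge k_0$. For $k<k_0$ the difference is at most $\|G_{k_0}\|=O_P(k_0\lambda_1)$. By \eqref{mean}, centering at $\bar\X_T$ changes $G_k$ by $O_P(N+\lambda_1)$ in norm, uniformly in $k$. Therefore
$$
\max_{k\le T}\Big|T\tilde\lambda_1(k/T)-\sum_{t\le k}f_t^2\Big|=o_P(\lambda_1T^{1/2}).
$$
The sequence $f_t/\lambda_1^{1/2}$ is regular. By Lemma \ref{mom}(d) with $g=1$, and Lemma \ref{mom}(a) for tightness, $(\varsigma_TT^{1/2})^{-1}\sum_{t\le Tu}(f_t^2-\lambda_1)$ converges to $W$. Finally, the factor $Tu/\lfloor Tu\rfloor$ lies in $[1,2]$ for $u\ge1/T$ and tends to one uniformly away from zero. It does not affect the limit. \qed

\subsection{Proof of Theorem \ref{T2}}
From \eqref{fix} we get $\rho(u)\ge c_2\max(N/T,u)$. Lemma \ref{det}(b) and $\Phi(u,\ell(u))=1$ give $\ell(u)\asymp|\gamma|^2$. Thus $n=T|\gamma|^2$ satisfies $N+T\le Cn$.

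We divide the data by $|\gamma|$, which changes neither $\Gamma_T$ nor the process in the theorem. From now on $|\gamma|=1$, the errors are $\vartheta^{1/2}e_{i,t}$, and $\ell\asymp1$. We use the notation of Subsection \ref{flow} with $H=I-\mathbf1\mathbf1^\top/T$. By Lemma \ref{det} and the implicit function theorem, $|\partial_z\Phi|\asymp1$ at $\ell(u)$, and $\ell,g,w_i$ are uniformly Lipschitz in $u$. The form $\kappa_i$ is bilinear, and $|\kappa_i(g,g')|\le C\sup|g|\sup|g'|$ by Lemma \ref{mom}(b). Together with Lemma \ref{det}(c), this proves the first assertion of the theorem.

Order the cross sections so that $|\gamma_1|\ge|\gamma_2|\ge\cdots$. Put $\bar\gamma_j=|\gamma_j|+n^{-1/2}$, so that $\sum_j\bar\gamma_j^2\le C$. By Lemma \ref{det} we may replace $c$ by $\lfloor cT\rfloor/T$, after halving $\epsilon$. Since $\tilde\lambda_1$ is nondecreasing and $\ell$ is Lipschitz, it suffices to consider $u=k/T$ on a grid of $O(T^{3/5})$ points with mesh $O(T^{-3/5})$. Maxima over $k$ refer to this grid, and processes are interpolated linearly.

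Let $z(u)=\ell(u)+\xi$ for a fixed $\xi\ge0$. Let $\alpha(u),\beta(u)$ be deterministic, uniformly bounded and uniformly Lipschitz. With $y_0=T^{-1/2}H\eta$, define
$$
x_j=P_k\Big(\beta y_0+\alpha\sum_{i=1}^j\gamma_iy_i\Big),\qquad v_j=Q_jx_j,\qquad v_j^\circ=Q_j^\circ x_{j-1},\qquad s_j=y_j^\top v_j^\circ,
$$
$$
F_j=x_j^\top Q_jx_j+\alpha^2\Big(\sum_{i\le j}\gamma_i^2+\sum_{i>j}w_i\gamma_i^2\Big).
$$
Let $\tau$ be the first $j\ge0$ at which $|y_0|>2$, or $M_j\succeq\epsilon_1$ fails for some $k$. If the constant $\epsilon_1>0$ is small, then
\begin{equation}\label{tau}
P(\tau\le N)\to0 .
\end{equation}
To see this, split $[c,1]$ into a bounded number of short intervals. On an interval with right end point $u'$ we can choose $z'\asymp1$ with $(1+\epsilon/2)\rho(u')\le z'\le z(u)-\epsilon_1$ throughout the interval. Monotonicity of the $w_i$ gives $M_j(u,z(u))\succeq P_kM_j(u',z')P_k+\epsilon_1$. Now apply Lemma \ref{pos} at $(u',z')$, and note that $|y_0|\le1+o_P(1)$.

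For $j<\tau$ we have $\|P_k\sum_{i=1}^jy_iy_i^\top P_k\|\le z$. Hence $M_j,Q_j,x_j$ and $(1-q_j)^{-1}=1+y_j^\top Q_jy_j$ are bounded. After decreasing $\epsilon_0$, Lemma \ref{trace} applies with bounded $K$. As in \eqref{dQ},
\begin{align}
v_j-v_{j-1}&=\chi(q_j)(s_j+\alpha\gamma_j)Q_j^\circ y_j-w_jQ_j^\circ S_jv_j^\circ+O(n^{-2}),\label{dv}\\
F_j-F_{j-1}&=\chi(q_j)(s_j+\alpha\gamma_j)^2-w_jE_{j-1}(s_j+\alpha\gamma_j)^2+O(n^{-2}).\label{dF}
\end{align}
We use the right sides as the definition of the increments at $j=\tau$, and keep the convention on indicators. By \eqref{tau}, this does not affect limits in distribution.

\begin{lemma}\label{reg}
For deterministic $a$ we have $\|a^\top v_j^\circ\|_r\le C|a|T^{-1/2}$. For two grid points with $\theta=u'-u>0$,
$$
\|Q_j^\circ-Q_j^{\circ\prime}\|_F\le C(T\theta)^{1/2},\qquad\big\||v_j^\circ-v_j^{\circ\prime}|\big\|_r\le C\theta^{1/2}.
$$
The Frobenius bound also holds for $Q_0-Q_0'$. Moreover,
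$$
\|\max_k|s_j|\|_p+\|\max_k|d_j|\|_r\le Cn^{-1/2},\qquad\|\max_k|b_j|\|_r\le CT^{1/r}/n .
$$
\end{lemma}

\begin{proof}
By Lemma \ref{mom}(a), $\|a^\top v_0\|_r\le C|a|T^{-1/2}$. The inner product of \eqref{dv} with $a$ has $L^r$ norm at most $C|a|\bar\gamma_jn^{-1/2}$. Since $E_{j-1}(s_j+\alpha\gamma_j)y_j=S_jv_j^\circ$, its conditional mean is at most $C|a|\bar\gamma_jn^{-1/2}(n^{-1/2}+|b_j|)$ in absolute value. Burkholder's inequality and $v_j^\circ=v_{j-1}+O(1/n)$ give the first claim.

Let $P=P_{k'}-P_k$. The upper left $k\times k$ block of $M_j^{\circ\prime}$ differs from $M_j^\circ$ by $O(\theta)$ in norm. The first $k$ rows of $M_j^{\circ\prime}v_j^{\circ\prime}=x'_{j-1}$ therefore read
$$
M_j^\circ P_kv_j^{\circ\prime}=x_{j-1}-P_kM_j^{\circ\prime}Pv_j^{\circ\prime}+O(\theta).
$$
Hence $|v_j^\circ-v_j^{\circ\prime}|\le C|Pv_j^{\circ\prime}|+C\theta$. Apply the first claim to the $T\theta$ coordinates of $Pv_j^{\circ\prime}$ and use Minkowski's inequality. The same block identity for the inverse gives $\|Q_j^\circ-Q_j^{\circ\prime}\|_F\le C\|PQ_j^{\circ\prime}\|_F+C\theta T^{1/2}$, and likewise for $Q_0$.

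Since $v_j^\circ$ is bounded, Lemma \ref{mom} now yields
$$
E|n^{1/2}(s_j-s_j')|^p+E|n^{1/2}(d_j-d_j')|^r\le C\theta^{r/2}.
$$
As $r/2>1$, Kolmogorov's chaining bound controls the maxima of $s_j$ and $d_j$. For $b_j$, sum the $r$th moments over the grid.
\end{proof}

Define the martingale differences
$$
D_j=w_j\big(s_j^2-E_{j-1}s_j^2+2\alpha\gamma_js_j\big)+\alpha^2\gamma_j^2w_j^2d_j,
$$
and put $\bar F=\beta^2u\av{\phi_0g}+\alpha^2\sum_iw_i\gamma_i^2$.

\begin{lemma}\label{mart}
We have
$$
\max_k\Big|F_N-\bar F-(F_0-EF_0)-\sum_{j=1}^ND_j\Big|=o_P(T^{-1/2}),
$$
and $T^{1/2}(F_N-\bar F)$ is asymptotically tight in $C[c,1]$.
\end{lemma}

\begin{proof}
By Lemma \ref{toe}, $EF_0=\bar F+O(1/T)$. Let $\varrho=\min(1,r-2)$ and
$$
R_j=\max_k\,(s_j^2+\gamma_j^2)\big(|b_j|+n^{\varrho/3}|d_j|^{1+\varrho}\big).
$$
Lemma \ref{reg} and H\"older's inequality give
$$
\sum_jER_j\le C\big(T^{1/r}/n+n^{-1/2-\varrho/6}\big)=o(T^{-1/2}).
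$$
We have $\chi(q_j)=w_j+w_j^2d_j+O(|b_j|+|d_j|^{1+\varrho})$. So \eqref{dF} becomes
$$
F_j-F_{j-1}=D_j+w_j^2(s_j^2+2\alpha\gamma_js_j)d_j+O(R_j+n^{-2}).
$$
We split the middle term into its centered part and its conditional mean.

In the centered part, replace $d_j$ by $d_jI\{|d_j|\le n^{-1/3}\}$. The cost is $O(R_j+E_{j-1}R_j)$. The sum over $j$ then has $L^2$ norm $O(n^{-5/6})$ for each $k$. Its maximum over the grid is $O_P(T^{3/10}n^{-5/6})=o_P(T^{-1/2})$.

For the conditional means, Lemma \ref{mom}(c) gives $E_{j-1}s_j^2d_j=o(T^{1/2}n^{-2})$, with a deterministic bound that is uniform in $j$ and $k$. These terms sum to $o(T^{-1/2})$. Next, with $B_t=n^{3/2}E(y_{j,t}y_jy_j^\top)$,
$$
n^{3/2}E_{j-1}s_jd_j=\sum_tv_{j,t}^\circ\tr B_tQ_0+\sum_tv_{j,t}^\circ\tr B_t(Q_j^\circ-Q_0).
$$
Lemma \ref{mom}(a) and (b) give $|\sum_ta_t\tr B_tA|\le C|a|\|A\|_F$ for all $a$ and $A$. Hence $\|B_t\|_F\le C$ and $\sum_t(\tr B_tQ_0)^2\le CT$. The first sum is thus $O(1)$ in $L^2$ by Lemma \ref{reg}. So is the second, by the Cauchy--Schwarz inequality, the last claim of Lemma \ref{trace}, and $\|Q_j^\circ-Q_{j-1}\|_F\le Cn^{-1/2}$. Therefore $\|\sum_jw_j^2\gamma_jE_{j-1}s_jd_j\|_2\le C/n$, and its maximum over the grid is $O_P(T^{3/10}/n)$. This proves the approximation.

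Lemmas \ref{mom} and \ref{reg} give $\|D_j\|_r\le C\bar\gamma_jn^{-1/2}$ and $\|D_j-D_j'\|_r\le C\bar\gamma_j(\theta/n)^{1/2}$. We apply Burkholder's inequality to $\sum D_j$ and Lemma \ref{mom}(b) to $F_0$. It follows that $T^{1/2}(F_0-EF_0+\sum D_j)$ is bounded in $L^r$, with increments of $L^r$ norm at most $C\theta^{1/2}$. Since $r>2$, it is tight.
\end{proof}

\begin{lemma}\label{fdd}
Take $z=\ell(u)$, $\beta=(\sum_iw_i\gamma_i^2)^{1/2}$ and $\alpha=1/\beta$, so that $\bar F=2$. If $\Gamma_T\to\Gamma$, then the finite dimensional distributions of $T^{1/2}(F_N-2)$ converge to those of $Z$.
\end{lemma}

\begin{proof}
For two grid points, define
$$
\psi_j=\beta\beta'\phi_0+\vartheta\alpha\alpha'\sum_{i=1}^jw_iw_i'\gamma_i^2\phi_i,\qquad
\cU_j=\Big(\cU^{-1}-\frac\vartheta n\sum_{i=1}^jw_iw_i'\,\phi_i\otimes\phi_i\Big)^{-1}.
$$
The $\cU_j$ are bounded by Lemma \ref{det}(c). In the present scale, \eqref{Gam} reads $\Gamma_T=2\av{\psi_N,\cU_N\psi_N}+\varkappa_N$, where
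$$
\varkappa_j=(u\wedge u')\Big\{(\beta\beta')^2\kappa_0(g,g')+\sum_{i=1}^j(\vartheta\alpha\alpha'w_iw_i'\gamma_i^2)^2\kappa_i(g,g')\Big\}.
$$

\emph{Step 1: the largest loadings.} Fix $J$ and let $j\le J$. Then $s_j$ and $\chi(q_j)-w_j$ are $O_P(n^{-1/2})$. Also $\|Q_j^\circ-Q_0\|_F=O_P(1)$ by \eqref{dQ}, and $Q_j^\circ$ is independent of $y_j$. Hence \eqref{dv} gives
$$
v_j^\circ=Q_0\Big(\beta y_0+\alpha\sum_{i=1}^{j-1}w_i\gamma_iy_i\Big)+O_P(n^{-1/2}),
$$
and $d_j=y_j^\top Q_0y_j-\tr S_jQ_0+O_P(1/n)$. Put $\zeta=\beta\eta+\alpha\vartheta^{1/2}\sum_{i=1}^Jw_i\gamma_ie_i$. Expanding the quadratic form in $\zeta$, and using $\|HQ_0H-\Tp_k(g)\|_F\le C$, we obtain
\begin{equation}\label{head}
F_0-EF_0+\sum_{j\le J}D_j=\frac1T\big(\zeta^\top\Tp_k(g)\zeta-E\zeta^\top\Tp_k(g)\zeta\big)+o_P(T^{-1/2}).
\end{equation}
This remains true if $J=J_T\to\infty$ slowly enough. We fix such a sequence with $J=o(n)$, and replace $J$ by $N$ if $N<J$.

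The sequence $\zeta$ is regular with a constant that does not depend on $J$, so Lemma \ref{mom}(d) applies to \eqref{head}. Expand $\zeta^\top\Tp_k(g)\zeta$ over unordered pairs of the independent components of $\zeta$. The terms are uncorrelated. For $i\ne l$, the covariance of $e_i^\top\Tp_k(g)e_l$ and $e_i^\top\Tp_{k'}(g')e_l$ is $(k\wedge k')\av{gg'\phi_i\phi_l}+O(T^{1/2})$ by Lemma \ref{toe}. The covariance function of $T^{1/2}$ times the main term of \eqref{head} is thus
\begin{equation}\label{cov1}
2\av{\psi_J,\cU_0\psi_J}+\varkappa_J+o(1)=2\av{\psi_J,\cU_J\psi_J}+\varkappa_N+o(1).
\end{equation}
The equality uses $\|\cU_J-\cU_0\|\le CJ/n$ and $\sum_{i>J}\gamma_i^4\to0$.

\emph{Step 2: products of two resolvents.} For $f,h\in\{\phi_1,\dots,\phi_N\}$, put
$$
U_j(f,h)=T^{-1}\tr A_fQ_jA_hQ_j',\qquad V_j(f)=v_j^\top A_fv_j' .
$$
These are bounded for $j<\tau$, and $U_j$ is symmetric. We claim that on $\{j<\tau\}$
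\begin{equation}\label{UV}
U_j(f,h)=\av{f,\cU_jh}+O(T^{-1/2}),\qquad V_j(f)=\av{f,\cU_j\psi_j}+O(T^{-1/2}),
\end{equation}
where the errors are in $L^1$ and uniform in $j,f,h$. For $j=0$ this follows from Lemmas \ref{mom}(b) and \ref{toe}.

Each increment of $U$ or $V$ consists of two terms that are linear in the increments \eqref{dQ} or \eqref{dv}, and one that is bilinear. If $A$ is bounded and $\cF_{j-1}$-measurable, then $y_j^\top Ay_j$ has conditional mean $O(\vartheta)$ and conditional standard deviation $O(T^{1/2}/n)$. Also $\|\chi(q_j)-w_j\|_2\le Cn^{-1/2}$. So the linear terms for $U$ are $O(T^{-1/2}/n)$ in $L^1$. With the same error, the bilinear term equals
$$
T^{-1}\chi(q_j)\chi(q_j')\,(y_j^\top Q_j^\circ A_hQ_j^{\circ\prime}y_j)\,(y_j^\top Q_j^{\circ\prime}A_fQ_j^\circ y_j).
$$
Consequently,
\begin{equation}\label{recU}
U_j(f,h)-U_{j-1}(f,h)=\frac\vartheta nw_jw_j'U_{j-1}(f,\phi_j)U_{j-1}(\phi_j,h)+O(T^{-1/2}/n).
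\end{equation}

For $V$ we allow errors of order $\bar\gamma_j^2n^{-1/2}$ in $L^1$. We may then replace $\chi(q_j)$ by $w_j$ in the linear terms, which become martingale differences with $L^2$ norm $O(\bar\gamma_jn^{-1/2})$. The bilinear term becomes
$$
\vartheta w_jw_j'(s_j+\alpha\gamma_j)(s_j'+\alpha'\gamma_j)U_{j-1}(f,\phi_j).
$$
It differs from its conditional mean by a martingale difference of the same size, and $E_{j-1}s_js_j'=V_{j-1}(\phi_j)/n+O(n^{-2})$. Thus, up to errors whose partial sums are $O(n^{-1/2})$ in $L^1$,
\begin{equation}\label{recV}
V_j(f)-V_{j-1}(f)=\vartheta w_jw_j'\big(V_{j-1}(\phi_j)/n+\alpha\alpha'\gamma_j^2\big)U_{j-1}(f,\phi_j).
\end{equation}
The resolvent identity gives $\cU_j-\cU_{j-1}=(\vartheta/n)w_jw_j'(\cU_{j-1}\phi_j)\otimes(\cU_{j-1}\phi_j)+O(n^{-2})$. So the deterministic terms in \eqref{UV} satisfy \eqref{recU} and \eqref{recV} with errors $O(\bar\gamma_j^2/n)$. Subtract the two systems and take the maximum over $f,h$ of the $L^1$ norms. Gronwall's inequality, first for $U$ and then for $V$, proves \eqref{UV}.

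\emph{Step 3: the remaining cross sections.} For $j>J$ we have $|\gamma_j|\le J^{-1/2}$. Hence $\sum_{j>J}E|T^{1/2}D_j|^r\le C\sum_{j>J}\bar\gamma_j^r\to0$, and the last term of $D_j$ is $o(\bar\gamma_jn^{-1/2})$ in $L^2$. By Lemma \ref{reg}, $E\max_t|(Hv_j^\circ)_t|^r\le CT^{1-r/2}$. By Lemma \ref{mom}(c), the conditional third and fourth cumulants of $n^{1/2}s_j$ and $n^{1/2}s_j'$ therefore tend to zero in $L^1$, uniformly in $j$. It follows that
\begin{align*}
T\sum_{j>J}E_{j-1}D_jD_j'&=2\sum_{j>J}\vartheta w_jw_j'\Big(\frac{V_{j-1}(\phi_j)^2}n+2\alpha\alpha'\gamma_j^2V_{j-1}(\phi_j)\Big)+o_P(1)\\
&=2\av{\psi_N,\cU_N\psi_N}-2\av{\psi_J,\cU_J\psi_J}+o_P(1).
\end{align*}
For the second equality, insert \eqref{UV}. The $j$th summand then equals $\av{\psi_j,\cU_j\psi_j}-\av{\psi_{j-1},\cU_{j-1}\psi_{j-1}}+O(\bar\gamma_j^4)$, and the sum telescopes.

Pass to a subsequence on which \eqref{cov1} converges for the finitely many points considered. A martingale array that satisfies Lyapunov's condition, and whose conditional variance converges in probability to a constant, is asymptotically normal with that variance (Hall and Heyde (1980), Corollary 3.1). We apply this to linear combinations of the sums $T^{1/2}\sum_{j>J}D_j$. The hypotheses persist after conditioning on events in $\cF_J$ whose probabilities are bounded below. So these sums are asymptotically independent of \eqref{head}. The two covariances add up to $\Gamma_T+o(1)$, and Lemma \ref{mart} completes the proof.
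\end{proof}

\emph{Proof of Theorem \ref{T2}.} Let $Y$ be the matrix with rows $(P_ky_i)^\top$, $1\le i\le N$. Put $x=P_ky_0$ and $h=Y^\top\gamma$. Then $\tilde\lambda_1(u)$ is the largest eigenvalue of
$$
G=(\gamma x^\top+Y)^\top(\gamma x^\top+Y)=(x+h)(x+h)^\top+Y^\top(I-\gamma\gamma^\top)Y .
$$
By \eqref{tau}, with probability tending to one, $\|Y\|^2\le\ell(u)-\epsilon_1$ for all $k$. On this event, only the largest eigenvalue of $G$ can exceed $\ell(u)-\epsilon_1$. For $z\ge\ell(u)-\epsilon_1/2$, put $Q=(z-Y^\top Y)^{-1}$ and
$$
\mathsf a=1+h^\top Qh,\qquad\mathsf b=x^\top Qh,\qquad\mathsf c=x^\top Qx .
$$
The determinant formula for a rank two perturbation gives
$$
\Delta(z):=\frac{\det(z-G)}{\det(z-Y^\top Y)}=(1-\mathsf b)^2-\mathsf a\mathsf c .
$$
This function has a bounded second derivative for $z\ge\ell(u)-\epsilon_1/2$.

Now $F_N=\alpha^2\mathsf a+2\alpha\beta\mathsf b+\beta^2\mathsf c$. Apply Lemma \ref{mart} with $(\alpha,\beta)=(1,0),(0,1),(1,1)$. For each fixed $\xi\ge0$, at $z=\ell(u)+\xi$ and uniformly on the grid, we get
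$$
(\mathsf a,\mathsf b,\mathsf c)=\Big(\sum_iw_i\gamma_i^2,\;0,\;u\av{\phi_0g}\Big)+O_P(T^{-1/2}).
$$
Hence $\Delta(\ell+\xi)=1-\Phi(u,\ell+\xi)+o_P(1)$. Taking difference quotients and then letting $\xi\to0$, we obtain $\partial_z\Delta(\ell)=|\partial_z\Phi(u,\ell)|+o_P(1)$ uniformly. With $\alpha,\beta$ as in Lemma \ref{fdd}, expansion of the product $\mathsf a\mathsf c$ gives $\Delta(\ell)=2-F_N+O_P(1/T)$. So $\Delta$ has a zero at
$$
\ell(u)+\frac{F_N-2}{|\partial_z\Phi(u,\ell(u))|}+o_P(T^{-1/2}),
$$
uniformly on the grid. This zero must be $\tilde\lambda_1(u)$, and the theorem follows from Lemmas \ref{mart} and \ref{fdd}. \qed

\subsection{Proof of Theorem \ref{T3} and Corollary \ref{C1}}
We return to the original scale. The variances are bounded, so $\max_i\sigma_i^2\le(1-4\epsilon)\lambda_1$ for some $\epsilon>0$. Put $L=z/u$ and $t=1/u$. Then $zg$, $w_i$ and $\Phi$ are power series in $(t/L,1/L)$ with nonnegative coefficients.

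Let $t_0=c_*\lambda_1T/N$ with $c_*$ small. For $L\ge(1-3\epsilon)\lambda_1$ and $t\le t_0$, the choice $zg=1+\epsilon/2$, $w_i=2/\epsilon$ is a supersolution, so the three series are bounded there. They therefore have bounded derivatives of each order in the variables $L/\lambda_1\in[1-2\epsilon,2]$ and $t/t_0\in[0,1/2]$. By \eqref{rate}, $t_0\to\infty$, while $t\le1/c$ on $[c,1]$. In particular, $\rho(u)\le(1-3\epsilon)u\lambda_1$ for large $T$.

At $t=0$ we have $zg=1$, $w_i=L/(L-\sigma_i^2)$ and $\Phi=\sum_i\gamma_i^2/(L-\sigma_i^2)$. The eigenvalue equation for $\gamma\gamma^\top+\Lambda$ shows that $\Phi=1$ at $L=\lambda_1$, and that, up to a common sign,
$$
\fe_i=\frac{B^{-1/2}\gamma_i}{\lambda_1-\sigma_i^2},\qquad B=\sum_i\frac{\gamma_i^2}{(\lambda_1-\sigma_i^2)^2}\asymp\frac1{\lambda_1}.
$$
Thus $\fe^\top\gamma=B^{-1/2}$ and $\phi_*=B^{-1}\phi_0+\sum_i\fe_i^2\phi_i$. Differentiating \eqref{fix} at $(L,t)=(\lambda_1,0)$ gives
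$$
\partial_L\Phi=-B,\qquad\partial_t\Phi=\frac BT\sum_i\frac{\av{\phi_*\phi_i}}{\lambda_1-\sigma_i^2}.
$$
By the implicit function theorem, the root of $\Phi=1$ is $L(t)=\lambda_1+t\,\partial_t\Phi/B+O(\lambda_1t^2/t_0^2)$. Since $\ell(u)=uL(1/u)$, this proves \eqref{bias}. It also gives $\ell(u)=u\lambda_1(1+o(1))$, and hence Assumption \ref{A3}.

Up to relative errors $o(1)$, we may evaluate $g$, $w_i$ and $\partial_z\Phi$ at $(\lambda_1,0)$. There $g=1/(u\lambda_1)$, $|\partial_z\Phi|=B/u$ and $\sum_{i=0}^Na_ie_{i,s}=(B\lambda_1)^{1/2}f_s$. Moreover $\|\cU\cS\|\le CN/(T\lambda_1^2)\to0$. The expansion leading to \eqref{cov1} identifies \eqref{Gam}, with $\cS$ omitted and $g$ constant, as $u\wedge u'$ times a long run covariance of squares. So
$$
\Gamma_T(u,u')=(u\wedge u')\frac{B^2\varsigma_T^2}{uu'}+o(1),\qquad B\varsigma_T\asymp1 .
$$
We apply Theorem \ref{T2} along subsequences on which $B\varsigma_T$ converges. This proves Theorem \ref{T3}.

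If $N=o(\lambda_1T^{3/4})$, then the remainder in \eqref{bias} is $o(\varsigma_TT^{-1/2})$. The linear map that defines $B_T$ annihilates affine functions of $u$. It sends $W$ to a process distributed as $W^0((u-c)/(1-c))$. This proves Corollary \ref{C1}. \qed

\begin{thebibliography}{99}
\bibitem{} Bai, Z.D. and Silverstein, J.W. (1998). No eigenvalues outside the support of the limiting spectral distribution of large-dimensional sample covariance matrices. \emph{Ann. Probab.} 26.
\bibitem{} Bai, Z.D. and Yao, J. (2008). Central limit theorems for eigenvalues in a spiked population model. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 44.
\bibitem{} Baik, J., Ben Arous, G. and P\'ech\'e, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.} 33.
\bibitem{} Batson, J., Spielman, D. and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.} 41.
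\bibitem{} Benaych-Georges, F. and Nadakuditi, R.R. (2012). The singular values and vectors of low rank perturbations of large rectangular random matrices. \emph{J. Multivariate Anal.} 111.
\bibitem{} Cai, T.T., Han, X. and Pan, G. (2020). Limiting laws for divergent spiked eigenvalues and largest nonspiked eigenvalue of sample covariance matrices. \emph{Ann. Statist.} 48.
\bibitem{} Chafa\"{\i}, D. and Tikhomirov, K. (2018). On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. \emph{Probab. Theory Related Fields} 170.
\bibitem{} D\"ornemann, N. and Paul, D. (2024). Detecting spectral breaks in spiked covariance models. arXiv:2404.19176.
\bibitem{} Hachem, W., Loubaton, P. and Najim, J. (2007). Deterministic equivalents for certain functionals of large random matrices. \emph{Ann. Appl. Probab.} 17.
\bibitem{} Hall, P. and Heyde, C.C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.
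\bibitem{} Horv\'ath, L. and Rice, G. (2015). Empirical eigenvalue based testing for structural breaks in linear panel data models. arXiv:1511.00284.
\bibitem{} Horv\'ath, L. and Rice, G. (2019). Asymptotics for empirical eigenvalue processes in high-dimensional linear factor models. \emph{J. Multivariate Anal.} 169.
\bibitem{} Liu, W. and Wu, W.B. (2010). Asymptotics of spectral density estimates. \emph{Econometric Theory} 26.
\bibitem{} Louart, C. (2021). Resolvent convergence under heterogeneous second-moment profiles and quadratic-form control. arXiv:2109.02644.
\bibitem{} Onatski, A. (2012). Asymptotics of the principal components estimator of large factor models with weakly influential factors. \emph{J. Econometrics} 168.
\bibitem{} Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. \emph{Statist. Sinica} 17.
\bibitem{} Sample covariance matrices under quadratic-form concentration: An anisotropic local law and Tracy--Widom fluctuations at a random edge (2026). arXiv:2612.24223.
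\bibitem{} Srivastava, N. and Vershynin, R. (2013). Covariance estimation for distributions with $2+\varepsilon$ moments. \emph{Ann. Probab.} 41.
\bibitem{} von Soosten, P. and Warzel, S. (2019). Random characteristics for Wigner matrices. \emph{Electron. Commun. Probab.} 24.
\bibitem{} Wagner, S., Couillet, R., Debbah, M. and Slock, D. (2012). Large system analysis of linear precoding in correlated MISO broadcast channels under limited feedback. \emph{IEEE Trans. Inform. Theory} 58.
\bibitem{} Wang, Z. and Qin, B. (2026). Local law and outlier eigenvalues of spiked separable covariance matrices. arXiv:2608.29872.
\bibitem{} Widom, H. (1976). Asymptotic behavior of block Toeplitz matrices and determinants II. \emph{Adv. Math.} 21.
\bibitem{} Wu, W.B. (2005). Nonlinear system theory: another look at dependence. \emph{Proc. Natl. Acad. Sci. USA} 102.
\bibitem{} Zhuang, Z., Zhang, X., Xu, D. and Song, S. (2025). No eigenvalues outside the limiting support of generally correlated and noncentral sample covariance matrices. arXiv:2507.03356.
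\end{thebibliography}

\end{document}
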